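# List decoding bounds for randomly punctured codes: Does the size of the alphabet matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the code obtained by keeping $n$ random coordinates of an arbitrary $q$-ary code. Existing guarantees either need the original code to be linear or lose a factor in the rate. We show that random puncturings of *every* code of near-optimal distance achieve list decoding capacity. At radius $1-1/q-\varepsilon$ we determine the worst-case rate, up to a constant independent of $q$, for codes of distance at least $1-1/q-\varepsilon^{2+\delta}$. With no assumption on distance, we reduce the factor $\log^5L$ in the sampling theorem of Rudra and Wootters to $\log L$, and show that this last logarithm is necessary.

## 1. Introduction

A code is list decodable if every Hamming ball of a given radius contains few codewords. The Johnson bound shows that codes of very large distance have this property, but such codes have poor rate. A natural remedy is *random puncturing*: keep a small random sample of the coordinates of a "mother" code. How small can the sample be?

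For a fixed list of codewords, the sample behaves like the mother code. However, an adversary chooses the list after seeing the sample. The problem is therefore one of generalization.

Zyablov and Pinsker (1981) showed that random linear codes, which are punctured Hadamard codes, achieve capacity. Following Cheraghchi et al. (2013), Wootters (2013) obtained rate $\Omega(\varepsilon^2/\log q)$ at radius $1-1/q-\varepsilon$ from large distance. Rudra and Wootters (2014) obtained rate
$$\Omega\left(\frac{\min\{\varepsilon,q\varepsilon^2\}}{\log q\,\log^5(1/\varepsilon)}\right).$$
Later improvements need more structure. Ferber et al. (2022) reach rate $\Omega(\varepsilon)$ over alphabets that are very large compared with $1/\varepsilon$. Capacity is known for linear mother codes (Guruswami and Mosheiff, 2022) and for Reed–Solomon codes (Brakensiek et al., 2023; Guo and Zhang, 2023). To our knowledge, two questions have remained open. Does distance alone, without linearity, give capacity? And what is the correct form of the Rudra–Wootters theorem?

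Our setting has an analogue in learning to rank. Tewari and Chaudhuri (2015) showed that the number of documents per query has little effect on generalization if the loss is Lipschitz in the $\ell_\infty$ norm of the score vector. They used this in two ways: the gradient has bounded $\ell_1$ norm, which gives an online bound, and the scores can be approximated one at a time, which gives a uniform bound. In our problem, a coordinate is a query and the $q$ symbols are its documents.

Our first contribution (Theorem 5) shows that distance alone gives capacity. Our second (Corollary 8 and Proposition 2) finds the order of the best rate at high noise for all alphabets at once. Our third (Theorems 12 and 3) is the sharp form of the Rudra–Wootters theorem for general codes. Table 1 compares the three bounds. We also treat list recovery and extractors. Proofs not given in the text are in the appendix.

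**Table 1.** Three bounds for a mother code of relative distance at least $1-1/q-\eta$. None assumes linearity.

| Bound | Assumption | List size | Loss |
|---|---|---|---|
| Theorem 5 | $\eta\le q^{-O(1/\xi)}$ | $q^{O(1/\xi)}$ | additive $\xi$ from capacity |
| Corollary 8 | $\eta\le\varepsilon^{2+\delta}$ | $\lceil1/\eta\rceil$ | constant factor from optimal |
| Theorem 12 | none | any $L\ge2$ | factor $\log L$, necessary in general |

## 2. Preliminaries

Let $\mathcal X$ be a set of $N$ messages. A *coordinate* is a map $h:\mathcal X\to[q]$, and a *mother code* is a finite multiset of coordinates. It has *excess* $\eta\ge0$ if a uniformly random coordinate satisfies
$$\Pr[h(x)=h(x')]\le1/q+\eta\qquad\text{for all }x\ne x'.$$
A *random puncturing* encodes $x$ as $(h_1(x),\dots,h_n(x))$, where the $h_j$ are drawn independently and uniformly. As in Rudra and Wootters (2014), sampling is with replacement. The rate is $\log N/(n\log q)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

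A probability vector $w$ on $\mathcal X$ has the *score vector* $hw\in\mathbb R^q$, where $(hw)_\alpha=w(h^{-1}(\alpha))$. Each score is linear in $w$. Our loss is
$$\phi(s)=\max_\alpha s_\alpha ,$$
which is convex and 1-Lipschitz in $\|\cdot\|_\infty$. For an integer $L\le N$, let $\mathcal W_L$ be the set of probability vectors with entries at most $1/L$. Its extreme points are the uniform distributions on $L$ messages, and we call this set $\mathcal U_L$. Define
$$\hat A_L=\max_{w\in\mathcal W_L}\frac1n\sum_{j=1}^n\phi(h_jw),\qquad A_L=\max_{w\in\mathcal W_L}\frac1n\sum_{j=1}^n\mathbb E\,\phi(h_jw).$$
By convexity, both maxima are attained on $\mathcal U_L$. Thus $\hat A_L$ is the largest average agreement of $L$ messages with a single received word. If $\hat A_L<1-\rho$, every ball of relative radius $\rho$ contains the encodings of fewer than $L$ messages. This condition is called *average-radius list decodability*.

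Distance enters only through the following form of the Johnson bound.

**Lemma 1.** *Suppose the excess is $\eta$, and put $\sigma^2=\eta+1/L$. Every $w\in\mathcal W_L$ satisfies $\mathbb E\|hw-\mathbf 1/q\|_2^2\le\sigma^2$. Hence $A_L\le1/q+\sigma$, and for $y>0$,*
$$\Pr[\phi(hw)>1/q+y]\le\sigma^2/y^2.\tag{1}$$

*Proof.* The squared norm equals $\sum_{x,x'}w(x)w(x')\mathbf 1[h(x)=h(x')]-1/q$. The diagonal terms contribute at most $1/L$. The others contribute at most $1/q+\eta$ in expectation. Now use the inequalities of Jensen and Markov. ∎

We write $H(v)$ for the entropy of a probability vector $v$, and $\mathrm{kl}(a\|b)$ for binary relative entropy. List decoding capacity at radius $\rho$ is $\mathrm{kl}(1-\rho\|1/q)/\log q$. For $0<b<a\le3/4$,
$$\tfrac12(a-b)\log(a/b)\le\mathrm{kl}(a\|b)\le4(a-b)\log(a/b).\tag{2}$$
Both bounds follow from $\mathrm{kl}(a\|b)=\int_b^a\frac{a-x}{x(1-x)}\,dx$, the lower one by Chebyshev's integral inequality.

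## 3. Application to Specific Codes

Three examples show what the bounds give.

### 3.1 Application to modular hashing

For a prime $p$, the maps $x\mapsto((ax+b)\bmod p)\bmod q$ with $a\ne0$ have excess $0$ (Carter and Wegman, 1979). They do not form a linear code over $[q]$, and $q$ need not be a prime power. By Corollary 6, a random sample of these maps achieves list decoding capacity.

### 3.2 Application to Kerdock codes

The nonlinear binary codes of Kerdock (1972) have length $2^m$ and excess $2^{-m/2-1}$. Corollary 6 shows that their random puncturings achieve capacity at every fixed radius as $m\to\infty$.

### 3.3 Application to growing alphabets

Take $q=\lceil1/\varepsilon\rceil$ and any code of excess $\varepsilon^3$. At radius $1-1/q-\varepsilon$, capacity has order $\varepsilon/\log(1/\varepsilon)$. The Rudra–Wootters rate is $\varepsilon/\log^6(1/\varepsilon)$, with lists of size $O(\varepsilon^{-2})$. Corollary 8 attains the order of capacity, with lists of size $O(\varepsilon^{-3})$.

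## 4. Does the Size of the Alphabet Matter?

Our starting point is Theorem 2 of Rudra and Wootters (2014), stated there for linear codes with independent coordinates. In our notation it reads
$$\mathbb E\hat A_L\le A_L+\sqrt{A_LY}+Y,\tag{3}$$
with $Y=C\log N\log^5L/n$. They note that one factor $\log L$ can be replaced by $\log q$. The next three sections improve this bound and its consequences. We first identify what cannot be improved.

### 4.1 Two obstructions

For $\eta>0$, put
$$J=1/q+\sqrt\eta,\qquad\kappa=\varepsilon\log(1+\varepsilon/J).$$
The first obstruction is that a code of excess $\eta$ can behave as if it had only about $1/J$ symbols.

**Proposition 2.** *Fix $q\ge2$, $0<\varepsilon\le1/4$ and $0<\eta\le\varepsilon^2/4$. For every $N$ there is a mother code of excess $\eta$ with the following property. If $n\le\log N/(64\kappa)$, then with probability tending to one as $N\to\infty$, at least $\sqrt N$ messages agree with one fixed word in at least $(1/q+\varepsilon)n$ positions.*

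The second obstruction is that the freedom to choose among many symbols lets a list adapt to the sample.

**Theorem 3.** *If $\min\{q,L\}$ exceeds an absolute constant, there are $q$-ary mother codes of arbitrarily large size $N$, and lengths $n$, for which*
$$\mathbb E\hat A_L\ge\max\left\{3A_L,\ c\,\frac{\log N\,\log\min\{q,L\}}{n}\right\}.$$

The right side of (3) is at most $\frac32(A_L+Y)$. For these codes, which are nonlinear, (3) therefore forces $Y\ge\mathbb E\hat A_L/3$. So a factor $\log L$ is necessary once $q\ge L^{\Omega(1)}$.

## 5. Online to Batch Conversion

A subgradient of $\phi$ is a single standard basis vector. As in Tewari and Chaudhuri (2015), this gives a regret bound with no dependence on the number of scores. Regret bounds ordinarily say something only about the algorithm's own iterates. Here each update is described by one symbol, so we can take a union bound over all possible runs. This is a sample compression argument (Littlestone and Warmuth, 1986), related to the use of mistake bounds for covering by Zhang (2002).

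Given $0<b<a<1$, set
$$\lambda=\log\frac{a(1-b)}{b(1-a)}>0,\qquad\psi(y)=\log\big(1+(e^\lambda-1)y\big).$$
On $[0,\infty)$ the function $\psi$ is nonnegative, increasing and concave. Moreover,
$$\lambda a=\psi(b)+\mathrm{kl}(a\|b).\tag{4}$$

A *transcript* is a set $I\subseteq[n]$ together with symbols $(z_j)_{j\in I}$. Its *iterate* is
$$\operatorname*{argmax}_{w\in\mathcal W_L}\ \lambda\sum_{j\in I}(h_jw)_{z_j}+H(w).$$
This is exponential weights on the capped simplex (Warmuth and Kuzmin, 2008). For a fixed transcript, the iterate is independent of the coordinates outside $I$. We need the following standard regret bound.

**Lemma 4.** *Take distinct indices $j_1,\dots,j_k$ with symbols $z_{j_1},\dots,z_{j_k}$. Let $w_i$ be the iterate of the first $i-1$ of them. For every $u\in\mathcal W_L$,*
$$\lambda\sum_{i=1}^k(h_{j_i}u)_{z_{j_i}}\le\log(N/L)+\sum_{i=1}^k\psi\big(\phi(h_{j_i}w_i)\big).$$

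*Proof.* Let $F_i$ be the objective maximized by $w_i$. The vector $w_i$ has full support, because the uniform distribution is feasible and entropy has infinite slope at zero. First-order optimality gives $F_i(v)\le F_i(w_i)-\mathrm{KL}(v\|w_i)$ for $v\in\mathcal W_L$.

Let $g$ be the indicator of $h_{j_i}^{-1}(z_{j_i})$. The Gibbs variational inequality gives
$$\lambda\langle v,g\rangle-\mathrm{KL}(v\|w_i)\le\log\langle w_i,e^{\lambda g}\rangle=\psi(\langle w_i,g\rangle)\le\psi(\phi(h_{j_i}w_i)).$$
Hence $\max F_{i+1}\le\max F_i+\psi(\phi(h_{j_i}w_i))$. Sum over $i$, and use $\max F_1=\log N$ and $H(u)\ge\log L$. ∎

**Theorem 5.** *Let $\gamma>0$ and $1/q+\gamma<a<1$. Suppose the mother code has excess $\eta$, and*
$$\eta+1/L\le\gamma^2(9q)^{-1/\gamma},\qquad\log(N/L)\le n\,\mathrm{kl}(a\|1/q+\gamma).$$
*Then $\hat A_L\le a+\gamma$ with probability at least $1-e^{-n}$.*

*Proof.* Put $b=1/q+\gamma$. For a transcript with iterate $w$, call $j\notin I$ *exceptional* if $\phi(h_jw)>b$. There are $(q+1)^n$ transcripts. By (1) and independence, the probability that one of them has at least $\gamma n$ exceptional indices is at most
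$$(q+1)^n\,2^n\,(\sigma^2/\gamma^2)^{\gamma n}\le\left(\frac{2(q+1)}{9q}\right)^n\le e^{-n}.$$

Assume that this does not happen. Let $u$ attain $\hat A_L$, and let $z_j$ be a top symbol of $h_ju$. Start from the empty transcript. As long as some unused index $j$ is not exceptional, add $(j,z_j)$.

When the process stops, fewer than $\gamma n$ indices are unused. Each contributes at most one to $n\hat A_L$. Lemma 4 and (4) give
$$\lambda n(\hat A_L-\gamma)\le\log(N/L)+n\psi(b)\le\lambda na.\qquad∎$$

**Corollary 6.** *Fix $q$ and $0<\rho<1-1/q$. For every small $\xi>0$ there is $L=q^{O(1/\xi)}$ with the following property. A random puncturing of any code of excess $1/L$, to a rate at least $\xi$ below capacity, satisfies $\hat A_L<1-\rho$ with probability at least $1-e^{-n}$. The implied constant depends only on $q$ and $\rho$.*

*Proof.* Take $a=1-\rho-2\gamma$, where $\gamma$ is a small multiple of $\xi$. Since $\mathrm{kl}$ is locally Lipschitz, $\mathrm{kl}(a\|1/q+\gamma)\ge\mathrm{kl}(1-\rho\|1/q)-\xi\log q$. Apply Theorem 5 with $L=\lceil2\gamma^{-2}(9q)^{1/\gamma}\rceil$. ∎

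The distance requirement has the same form as that of Guruswami and Mosheiff (2022). For linear codes they obtain the smaller list size $O(1/\xi)$.

Theorem 5 is weak at high noise. At agreement $1/q+\varepsilon$ it needs $\gamma<\varepsilon$, so its lists are exponential in $1/\varepsilon$. The reason is that we charged every skipped coordinate the largest possible loss.

## 6. Bounds for High Noise

We now visit the coordinates roughly in decreasing order of loss. Early transcripts are short, so their iterates have few exceptional indices. This protects the coordinates that matter most.

**Theorem 7.** *Let $K\ge2$ and $r\ge0$ be integers. Suppose the excess is $\eta$, put $\sigma^2=\eta+1/L$, and assume*
$$\frac1q+24\,\sigma q^{1/(2K)}\le b<a<1,\qquad n\ge\frac{(K+1)\log(N/L)}{\mathrm{kl}(a\|b)}.$$
*Then $\hat A_L\le a+(K+r)/n$ with probability at least $1-e^{-r}$.*

*Proof.* We may assume $n>K+r$. Let $k=\lfloor(n-r)/(K+1)\rfloor$. For $1\le i\le k$, put
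$$v_i=\frac{(K+1)i}{n}\le1,\qquad y(v)=6\sigma q^{1/(2K)}v^{-3/4}.$$
For a transcript of size $i-1$ with iterate $w$, call $j\notin I$ exceptional if $\phi(h_jw)>1/q+y(v_i)$.

There are at most $(eqn/i)^i$ transcripts of size $i-1$. By (1), the probability that one of them has at least $Ki+r$ exceptional indices is at most
$$\left(\frac{eqn}i\right)^i\binom n{Ki+r}\left(\frac{\sigma^2}{y(v_i)^2}\right)^{Ki+r}\le\left[\left(\frac{eqn}i\right)^{1/K}\frac{en}{Ki}\,\frac{\sigma^2}{y(v_i)^2}\right]^{Ki+r}.$$
The bracket equals
$$\frac{(e(K+1))^{1/K}\,e(K+1)}{36K}\,v_i^{1/2-1/K}\le\frac{\sqrt{3e}\cdot3e}{72}<\frac1e.$$
Summing over $i$ bounds the failure probability by $e^{-r}$. Assume that there is no failure.

Let $u$ attain $\hat A_L$, and let $z_j$ be a top symbol of $h_ju$. Sort the values $\phi(h_ju)$ as $f_1\ge\dots\ge f_n$. At step $i$, consider the first $(K+1)i+r$ indices in this order. At most $i-1$ are used, and fewer than $Ki+r$ are exceptional. Add one of the others to the transcript. Lemma 4 gives
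$$\lambda\sum_{i=1}^kf_{(K+1)i+r}\le\log(N/L)+\sum_{i=1}^k\psi\big(1/q+y(v_i)\big).$$

Since the $f_j$ decrease and lie in $[0,1]$, the sum on the left is at least $(n\hat A_L-K-r)/(K+1)$. Since $y$ decreases and $\psi$ is concave, the sum on the right is at most
$$\frac n{K+1}\int_0^1\psi\big(1/q+y(v)\big)\,dv\le\frac n{K+1}\,\psi(b).$$
Therefore $\lambda(\hat A_L-(K+r)/n)\le\mathrm{kl}(a\|b)+\psi(b)=\lambda a$. ∎

The choice among symbols now costs only the factor $q^{1/(2K)}$. A little slack in the distance absorbs it.

**Corollary 8.** *For every $\delta\in(0,1]$ there are $\varepsilon_\delta,C_\delta>0$ such that the following holds for all $q\ge2$. Let $\varepsilon\le\varepsilon_\delta$, let the excess be $0<\eta\le\varepsilon^{2+\delta}$, and let $L=\lceil1/\eta\rceil\le N$. If*
$$n\ge C_\delta\log N/\kappa,$$
*then $\hat A_L<1/q+\varepsilon$ with probability at least $1-e^{-\lfloor\varepsilon n/4\rfloor}$.*

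Together with Proposition 2, this shows that the best rate guaranteed by excess $\eta\le\varepsilon^{2+\delta}$ is
$$\Theta_\delta\left(\frac{\varepsilon}{\log q}\,\log\Big(1+\frac{\varepsilon}{1/q+\sqrt\eta}\Big)\right).$$
By (2), capacity has order $\varepsilon\log(1+q\varepsilon)/\log q$. We therefore obtain a constant fraction of capacity whenever $\eta\le q^{-\Omega(1)}$, and in particular whenever $q$ is polynomial in $1/\varepsilon$.

## 7. Bounds without a Distance Assumption

The last two sections rely on the tail bound (1). To prove (3) we may use only the mean $A_L$. We turn to the second route of Tewari and Chaudhuri (2015): control each scalar score, and transfer the result to $\phi$ through the sup norm. As in their analysis of smooth losses, squared increments will be bounded in terms of the loss itself.

A separate cover at each scale would lose logarithms. We instead approximate the maximizing list by a martingale, so that all scales share one entropy budget. Chaining with mutual information is due to Asadi et al. (2018). An entropy argument was recently used by Burstein et al. (2026) to save a logarithm for restricted isometries. Our basic step comes from the optimality conditions of rate–distortion theory (Blahut, 1972).

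**Lemma 9.** *Let $W$ be a random probability vector on $\mathcal X$ with finitely many values, and let $t>0$. There is a finitely valued random probability vector $V$, coupled with $W$, such that*
$$\mathbb E[W\mid V]=V,\qquad I(W;V)\le t\big(H(\mathbb EW)-\mathbb EH(V)\big),$$
*and, for all $D\subseteq\mathcal X$ and $\theta\in\mathbb R$,*
$$\mathbb E\big[e^{\theta tW(D)}\mid V\big]\le\exp\big(tV(D)(e^\theta-1)\big).\tag{5}$$

Now let $L\ge2$, let $W$ take values in $\mathcal U_L$, and put $m=\lceil\log_4L\rceil$. Set $V_{-1}=\mathbb EW$. For $l=0,\dots,m$, obtain $V_l$ by applying Lemma 9 with $t=4^l$ to the conditional law of $W$ given $V_0,\dots,V_{l-1}$. Each step uses fresh randomness. Finally, set $V_{m+1}=W$. With $\mathcal F_l$ generated by $V_0,\dots,V_l$, we have $V_l=\mathbb E[W\mid\mathcal F_l]$.

**Lemma 10.** *For every fixed coordinate $h$, over any alphabet,*
$$\sum_{l=0}^{m+1}4^l\,\mathbb E\big(\phi(hV_l)-\phi(hV_{l-1})\big)^2\le C\log L\cdot\mathbb E\,\phi(hW).$$

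The proof sums over scales for each symbol before maximizing over symbols. The two costs then add instead of multiplying.

**Proposition 11.** *Fix $h_1,\dots,h_n$, and let $\omega_1,\dots,\omega_n$ be independent uniform signs. Then*
$$\mathbb E\max_{w\in\mathcal U_L}\sum_j\omega_j\phi(h_jw)\le C\sqrt{n\hat A_L\,\log L\,\log(eN/L)}.$$

*Proof.* Let $W=W(\omega)$ be a maximizer, and build the martingale above. Put $I_l=I(\omega;V_0,\dots,V_l)$ and $\Delta_l=\mathbb EH(V_{l-1})-\mathbb EH(V_l)\ge0$. Since $V_m\in\mathcal W_L$, we have $\sum_{l=0}^m\Delta_l\le\log(N/L)$.

By data processing and the chain rule, $I_l\le\sum_{i\le l}4^i\Delta_i$ for $l\le m$. Also $I_{m+1}=I(\omega;W)\le L\log(eN/L)$. Hence
$$\sum_{l=0}^{m+1}4^{-l}I_l\le\tfrac43\log(N/L)+\tfrac14\log(eN/L)\le2\log(eN/L).$$
Pinsker's inequality and the independence of the signs give
$$\sum_j\mathbb E\big(\mathbb E[\omega_j\mid\mathcal F_l]\big)^2\le2\sum_jI(\omega_j;V_0,\dots,V_l)\le2I_l.$$

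Write $D_{l,j}=\phi(h_jV_l)-\phi(h_jV_{l-1})$, which is $\mathcal F_l$-measurable. Since $V_{-1}$ is deterministic, telescoping and Cauchy–Schwarz yield
$$\mathbb E\sum_j\omega_j\phi(h_jW)=\sum_{l,j}\mathbb E\big[\mathbb E[\omega_j\mid\mathcal F_l]\,D_{l,j}\big]\le\Big(2\sum_l4^{-l}I_l\Big)^{1/2}\Big(\sum_{l,j}4^l\,\mathbb ED_{l,j}^2\Big)^{1/2}.$$
By Lemma 10, the last sum is at most $C\log L\cdot n\hat A_L$. ∎

**Theorem 12.** *Let $h_1,\dots,h_n$ be independent random coordinates over any alphabet, not necessarily identically distributed. For $2\le L\le N$, inequality (3) holds with*
$$Y=C\,\frac{\log(eN/L)\,\log L}{n}.$$

*Proof.* Symmetrization gives
$$\mathbb E\hat A_L\le A_L+\frac2n\,\mathbb E\max_{w\in\mathcal U_L}\sum_j\omega_j\phi(h_jw).$$
By Proposition 11 and Jensen's inequality, $x=\mathbb E\hat A_L$ satisfies $x\le A_L+\sqrt{Yx}$. This implies $\sqrt x\le\sqrt{A_L}+\sqrt Y$. Substituting back gives (3). ∎

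By Theorem 3, no $o(\log L)$ factor can replace $\log L$ here.

## 8. Extensions

The online argument also applies to losses that involve several symbols. We give two consequences.

### 8.1 List recovery

In list recovery, the decoder receives $\ell<q$ candidate symbols per position. The relevant loss $\phi_\ell(s)$ is the sum of the $\ell$ largest scores. Define $\hat A_{L,\ell}$ accordingly, and let $M=\binom q\ell$.

**Theorem 13.** *Theorems 5 and 7 hold for $\hat A_{L,\ell}$ after three substitutions. The baseline $1/q$ becomes $\ell/q$, the quantity $\eta+1/L$ becomes $\ell(\eta+1/L)$, and $q$ becomes $M$ in the factors $(9q)^{-1/\gamma}$ and $q^{1/(2K)}$.*

*Proof.* Let each $z_j$ in a transcript be a set of $\ell$ symbols, whose score is the sum of their scores. There are $M$ choices per index. In Lemma 4, $g$ is still an indicator. Since $\phi_\ell(s)-\ell/q\le\sqrt\ell\,\|s-\mathbf 1/q\|_2$, inequality (1) holds with the stated substitutions. The two proofs use nothing else about the loss except that it lies in $[0,1]$. ∎

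In particular, distance alone gives the list recovery capacity $\mathrm{kl}(1-\rho\|\ell/q)/\log q$.

### 8.2 Extractors from universal hashing

A code of excess $0$ is a universal hash family, and $\mathcal W_L$ is the set of sources of min-entropy at least $\log_2L$.

**Corollary 14.** *Let $q$ be even, $0<\varepsilon<1$, and $\Delta=\log_2(L\varepsilon^2/q)\ge30$. Sample*
$$n\ge C\Big(1+\frac q\Delta\Big)\frac{\log(eN/L)}{\varepsilon^2}$$
*functions from any universal family. With probability at least $1-e^{-\lfloor\varepsilon n/8\rfloor}$, they form a strong extractor: every $w\in\mathcal W_L$ satisfies $\frac1n\sum_j\frac12\|h_jw-\mathbf 1/q\|_1\le\varepsilon$.*

*Proof.* Use the second bound of Theorem 13 with $\ell=q/2$ and $K=2+\lceil2q/\Delta\rceil$. Then $\sigma^2=\varepsilon^22^{-\Delta-1}$ and $M\le2^q$, so $24\sigma M^{1/(2K)}\le17\varepsilon2^{-\Delta/4}\le\varepsilon/8$.

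Take $b=1/2+\varepsilon/8$, $a=1/2+\varepsilon/4$ and $r=\lfloor\varepsilon n/8\rfloor$. Since $\mathrm{kl}(a\|b)\ge\varepsilon^2/32$, we get $\hat A_{L,q/2}\le(1+\varepsilon)/2$.

For a probability vector $s$, the function $\ell\mapsto\phi_\ell(s)-\ell/q$ is concave and vanishes at $0$ and $q$. Its maximum is $\frac12\|s-\mathbf 1/q\|_1$, which is therefore at most twice its value at $q/2$. ∎

Chen and Zuckerman (2018) showed that $\tilde O(q\log N/\varepsilon^2)$ random seeds suffice for any strong extractor. For universal families, Corollary 14 removes the factor $q$ when $q=O(\Delta)$. The count then has the order of the lower bound of Radhakrishnan and Ta-Shma (2000).

## 9. Conclusion

Random puncturing turns every code of near-optimal distance into one that achieves list decoding capacity. With a little more distance than the Johnson bound requires, the worst-case rate is determined up to a constant over all alphabets. With no distance assumption, the price is exactly one logarithm. The third upper bound comes from treating agreement as a sup-norm Lipschitz loss of linear scores.

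Two questions remain. When $\eta$ is a small constant times $\varepsilon^2$, the length given by Theorem 12 exceeds the lower bound of Proposition 2 by a factor $\log(1/\varepsilon)$, and we have not closed this gap. We also do not know whether the list size in Corollary 6 can be made polynomial in $1/\xi$ for nonlinear codes.

## A. Proof of Proposition 2

Choose a rational $s\in[\sqrt\eta/2,\sqrt\eta]$. Let the values $h(x)$ be independent, each equal to $1$ with probability $s$ and uniform on $[q]$ otherwise. The probabilities are rational, so this law is uniform on a finite multiset of coordinates. Two messages collide with probability $1/q+s^2(1-1/q)\le1/q+\eta$.

The symbol $1$ has probability $b=1/q+s(1-1/q)\ge J/4$. With $a=1/q+\varepsilon$, inequality (2) gives
$$\mathrm{kl}(a\|b)\le4\varepsilon\log(1+4\varepsilon/J)\le16\kappa.$$
By Stirling's formula, each message agrees with the all-ones word in at least $an$ positions with probability at least $e^{-16\kappa n-O(\log(n+1))}\ge N^{-1/4-o(1)}$. These events are independent across messages, so Chebyshev's inequality finishes the proof. ∎

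## B. Proof of Theorem 3

Set
$$Q=\lfloor\min\{q,L\}^{1/3}\rfloor,\qquad B=40,\qquad g=\left\lfloor\frac{\log Q}{16\log B}\right\rfloor.$$
By assumption $g\ge1$. Let $T$ be a sufficiently large integer, and put $N=\lceil e^{B^2T/Q}\rceil$ and $n=gT$.

Give each message $x$ an independent uniform label $\pi(x)\in[Q]^T$. For fixed labels, generate a coordinate as follows.

1. Pick $\tau\in[T]$ uniformly.
2. Pick $S\subseteq[Q]$ by including each element independently with probability $B^{-2}$.
3. Set $h(x)=\pi_\tau(x)$ if $\pi_\tau(x)\in S$. Otherwise, draw $h(x)$ independently and uniformly from $Q^2$ further symbols.

This uses $Q+Q^2\le q$ symbols, and all probabilities are rational.

**The mother code has small $A_L$.** For $w\in\mathcal U_L$, let $w_\tau$ be the law of $\pi_\tau(x)$ under $w$. By a second moment calculation, the largest score among the further symbols has expectation at most $\sqrt{1/L+1/Q^2}\le2/Q$. The largest score in $S$ is at most $2/Q+\sum_{\alpha\in S}(w_\tau(\alpha)-2/Q)_+$. Therefore
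$$\mathbb E\,\phi(hw)\le\frac4Q+\frac1{B^2T}\max_{Z\subseteq[T]\times[Q]}F_Z(w),\qquad F_Z(w)=\sum_{(\tau,\alpha)\in Z}\Big(w_\tau(\alpha)-\frac2Q\Big).$$
For fixed $w$ and $Z$, the expectation of $e^{LF_Z(w)}$ over the labels is a product of factors $(1+(e-1)p)e^{-2p}\le1$, with $p\in[0,1]$. There are at most $N^L2^{QT}$ pairs $(w,Z)$. So with probability at least $1-e^{-T}$, all of them satisfy
$$F_Z(w)\le\log N+(Q+1)T/L\le(B^2+2)T/Q.$$
For such labels, $A_L\le6/Q$.

**The sample has large $\hat A_L$.** Let $(\tau_j,S_j)$ be the choices made for $h_j$. Call $j$ *good* if the sets $S_i$ with $\tau_i=\tau_j$ have a common element. By Markov's inequality, there are at most $4g$ such sets with probability at least $3/4$. In that case, they have no common element with probability at most $(1-B^{-8g})^Q\le e^{-\sqrt Q}\le1/4$. Thus $j$ is good with probability at least $1/2$.

Condition on all the pairs $(\tau_j,S_j)$. For each $\tau$, let $z_\tau$ be a common element if there is one, and arbitrary otherwise. The word $z$ is independent of the labels.

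Call $x$ *close* if $\pi(x)$ matches $z$ in at least $BT/Q$ places. Since $\mathrm{kl}(B/Q\|1/Q)<(B\log B)/Q$, each message is close with probability at least $e^{-TB\log B/Q}$ for large $T$. As $B^2>B\log B$, there are at least $L$ close messages with probability $1-o(1)$.

On that event, let $u$ be uniform on the first $L$ of them. Symmetry among the $T$ places shows that each $u_\tau(z_\tau)$ has conditional expectation at least $B/Q$. For good $j$ we have $\phi(h_ju)\ge u_{\tau_j}(z_{\tau_j})$. Averaging over labels and coordinates gives $\mathbb E\hat A_L\ge(20-o(1))/Q$.

Labels with $A_L>6/Q$ contribute at most $e^{-T}$ to this average. So some labeling has $A_L\le6/Q$ and $\mathbb E\hat A_L\ge18/Q$. Finally, $\log N/n\le(B^2+1)/(gQ)$ and $g\ge c\log\min\{q,L\}$. ∎

## C. Proof of Corollary 8

Let $q'=\min\{q,L\}$. If $q>L$, compose each coordinate with an independent uniformly random map $[q]\to[q']$. This can only increase $\hat A_L$, and the new code has excess $1/q+\eta\le2\eta$. In either case,
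$$\sigma^2\le3\eta,\qquad q'\le2/\eta,\qquad1/q'\le1/q+\eta.$$

Put $K=\lceil6/\delta\rceil$ and $\nu=\sqrt\eta/\varepsilon$. The assumption $\eta\le\varepsilon^{2+\delta}$ gives both $\nu\le\varepsilon^{\delta/2}$ and $\nu\le\eta^{\delta/6}$. The latter implies $\eta^{-1/(2K)}\le\nu^{-1/2}$. Hence
$$\frac1{q'}+24\sigma(q')^{1/(2K)}\le\frac1q+51\,\eta^{1/2-1/(2K)}\le\frac1q+51\,\varepsilon\sqrt\nu=:b.$$

Choose $\varepsilon_\delta$ so that $51\sqrt\nu\le1/4$, and let $a=1/q+\varepsilon/2$. By (2),
$$\mathrm{kl}(a\|b)\ge\frac\varepsilon8\log\Big(1+\frac\varepsilon{4b}\Big)\ge c\,\varepsilon\min\{\log(1+q\varepsilon),\ \log(1+1/\nu)\}\ge c\kappa.$$
For large $C_\delta$, Theorem 7 therefore applies with $r=\lfloor\varepsilon n/4\rfloor$. Since $1+\varepsilon/J\le L\le N$, we also have $\varepsilon n\ge C_\delta>4K$. Thus $a+(K+r)/n<1/q+\varepsilon$. ∎

## D. Proof of Lemma 9

For probability vectors $v,w$, let $f_v(w)=\prod_xv(x)^{tw(x)}$, with $0^0=1$. View each $f_v$ as a function on the finite range of $W$. These functions form a compact set, so their convex hull is compact.

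Let $Z$ maximize $\mathbb E\log Z(W)$ over this hull. Then $Z>0$, and $Z=\sum_vp(v)f_v$ for a finitely supported distribution $p$. First-order optimality gives
$$\mathbb E\big[f_u(W)/Z(W)\big]\le1\quad\text{for every probability vector }u.\tag{6}$$
The $p$-average of the left side is one, so equality holds on the support of $p$.

Define $\Pr[V=v\mid W]=p(v)f_v(W)/Z(W)$. Then $V$ has law $p$. For $g\in\mathbb R^{\mathcal X}$, apply (6) to $u=ve^g/\langle v,e^g\rangle$ to get
$$\mathbb E\big[e^{t\langle W,g\rangle}\mid V=v\big]\le\langle v,e^g\rangle^t.$$
The two sides agree at $g=0$, so their gradients agree there. This gives $\mathbb E[W\mid V]=V$. Taking $g=\theta\mathbf 1_D$ gives (5). Finally, by the maximality of $Z$,
$$I(W;V)=\mathbb E\log\frac{f_V(W)}{Z(W)}\le\mathbb E\log\frac{f_V(W)}{f_{\mathbb EW}(W)}=t\big(H(\mathbb EW)-\mathbb EH(V)\big).\qquad∎$$

## E. Proof of Lemma 10

**A scalar estimate.** Suppose $X\ge0$ is bounded and $\mathbb Ee^{\theta X}\le e^{\mu(e^\theta-1)}$ for all real $\theta$. Expanding at $\theta=0$ shows that $\mathbb EX=\mu$ and $\operatorname{Var}X\le\mu$. We claim that
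$$\mathbb E\big[Xe^{(\sqrt X-\sqrt\mu)^2/4}\big]\le6\mu.\tag{7}$$

Suppose first that $\mu\ge1$. Chernoff's bound, with $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$, gives $\Pr[(\sqrt X-\sqrt\mu)^2\ge y]\le2e^{-y}$. Hence $\mathbb Ee^{(\sqrt X-\sqrt\mu)^2/2}\le3$. By Cauchy–Schwarz, the left side of (7) is at most $\sqrt{3(\mu^2+\mu)}\le6\mu$.

If $\mu\le1$, use $(\sqrt X-\sqrt\mu)^2\le X+1$ and $Xe^{X/4}\le e^X-1$. The left side is then at most
$$e^{1/4}\big(e^{\mu(e-1)}-1\big)\le e^{1/4}(e^{e-1}-1)\mu\le6\mu.$$

**Reduction to residuals.** Write $s_{l,\alpha}=(hV_l)_\alpha$, $\phi_l=\phi(hV_l)$, $\phi_*=\phi(hW)$ and $\bar\phi=\mathbb E\phi_*$. We have $\bar\phi\ge1/L$, and $\mathbb E\phi_l\le\bar\phi$ by convexity. So the term $l=0$ in the lemma is at most $2\bar\phi$. The other terms sum to at most
$$10\sum_{l=0}^m4^l\,\mathbb E(\phi_*-\phi_l)^2.$$
We bound the negative and positive parts of $\phi_*-\phi_l$ separately.

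**Negative part.** Let $\beta$ be a top symbol of $hV_l$, chosen $\mathcal F_l$-measurably. Then $(\phi_l-\phi_*)_+\le|s_{m+1,\beta}-s_{l,\beta}|$. By (5), the conditional second moment of this difference is at most $4^{-l}\phi_l$. Thus
$$\sum_{l=0}^m4^l\,\mathbb E(\phi_l-\phi_*)_+^2\le(m+1)\bar\phi.$$

**Positive part.** For each symbol $\alpha$, put
$$d_{i,\alpha}=2^i\big|\sqrt{s_{i+1,\alpha}}-\sqrt{s_{i,\alpha}}\big|,\qquad\Gamma_\alpha=\sum_{i=0}^md_{i,\alpha}^2.$$
By (5) and conditional Jensen, $X=4^is_{i+1,\alpha}$ satisfies the hypothesis of (7) given $\mathcal F_i$, with $\mu=4^is_{i,\alpha}$. Hence
$$\mathbb E\big[s_{i+1,\alpha}\,e^{d_{i,\alpha}^2/4}\mid\mathcal F_i\big]\le6s_{i,\alpha}.$$

Iterate this inequality and sum over $\alpha$, using $\sum_\alpha s_{0,\alpha}=1$. If $\alpha^*$ is a top symbol of $hW$, we get
$$\mathbb E\big[\phi_*e^{\Gamma_{\alpha^*}/4}\big]\le\sum_\alpha\mathbb E\big[s_{m+1,\alpha}e^{\Gamma_\alpha/4}\big]\le6^{m+1}.$$
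Jensen's inequality, under the measure with density $\phi_*/\bar\phi$, then gives
$$\mathbb E[\phi_*\Gamma_{\alpha^*}]\le4\bar\phi\log(6^{m+1}L).$$

On the other hand,
$$2^l(\phi_*-\phi_l)_+\le2^l(s_{m+1,\alpha^*}-s_{l,\alpha^*})_+\le2\sqrt{\phi_*}\sum_{i=l}^m2^{l-i}d_{i,\alpha^*}.$$
Young's convolution inequality yields $\sum_{l=0}^m4^l(\phi_*-\phi_l)_+^2\le16\phi_*\Gamma_{\alpha^*}$. Taking expectations and using $m+1\le C\log L$ completes the proof. ∎
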